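# What Local Privacy Constraints Can Certify in Sequential Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Privacy in a pipeline of language-model agents can be enforced locally, by limiting what each message reveals about its sender's secret. We determine what such constraints cost and what they guarantee. For every task and every prior on the secrets, the infimum of the total local leakage equals the mutual information between the secrets and the answer. Local regularization therefore has the same optimum as a trusted central curator. The guarantee goes no further than this one number: two agents with independent keys, each with exactly zero local leakage, can convert any leak into any other leak of no greater mutual information, to any accuracy. It follows that, under mild axioms, only functions of mutual information compose along pipelines. Finally, if every stage has distinguishing advantage at most $\delta$, the output of $N$ stages has advantage $O(N\sqrt\delta)$, whatever the size of the secrets. This is tight for deep pipelines, and complete disclosure becomes possible at depth $\Theta(\delta^{-1/2})$.

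## 1. Introduction

Many language-model systems answer a request by passing a working message through several agents. Each agent consults private context, rewrites the message and hands it on. No party holds all the private context, so it is difficult to measure what the final answer reveals. What can be measured is the dependence between one agent's message and that agent's own secret.

Asif and Amiri (2026) built a framework on this local quantity. For independent secrets and local leakages at most $\epsilon_i$, they bounded the global leakage by $\sum_i2^{N-i}\epsilon_i$. They trained agents with a penalty on the local leakages, and evaluated them by the accuracy of adversarial probes.

An upper bound, even a tight one, leaves three questions about this approach unanswered. Does a local penalty sacrifice utility that a central curator would keep? Do local measurements certify anything besides a total, such as whose secret is exposed or how often? Is there real amplification with depth in the success of an attacker? We answer all three for pipelines that may call an agent more than once, as planner–critic loops do.

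**Contributions.**

- **Local control is lossless.** Every task can be performed exactly with total local leakage arbitrarily close to its global leakage (Theorem 4.1).
- **Leakage can be reassigned.** The whole cost can be charged to one message from an agent that holds no data. The depth needed is independent of the size of the secrets, and its dependence on the overhead is optimal up to logarithms (Theorem 4.2).
- **Mutual information is the only obstruction.** It alone decides which leaks perfectly private agents can turn into which others (Theorem 4.3 and Corollary 4.4).
- **Attacker advantage does amplify.** It is governed by $\sum_t(N-t+1)\delta_t$, where $\delta_t$ is the advantage at stage $t$ (Theorem 4.5).

The paper is theoretical. All proofs are in the appendix.

## 2. Related Work

The model and the local penalty come from Asif and Amiri (2026). Later work studies defenses for shared contexts (Tapwal et al., 2026) and the limits of auditors who see messages but not secrets (Pandey et al., 2026). Our auditor knows the exact joint law of every message and its sender's secret. Guarantees that average over a prior can fail when several releases are observed together (Kifer and Machanavajjhala, 2014; Bai et al., 2026). Here only one release is observed.

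When parties remember the transcript, many two-party functions cannot be computed without revealing more than their value (Kushilevitz, 1992). The closest precedent for Theorem 4.1 is due to Chailloux, Kerenidis and Laurière (2017). They show that memoryless *quantum* protocols with persistent private coins can reveal only the output, with leakage conditioned on the receiver's input. Theorem 4.1 concerns a different, unconditioned cost. It is classical, allows any number of agents and needs no persistent coins.

Theorem 4.3 has an analogue in thermodynamics, where relative entropy alone governs conversions assisted by a correlated catalyst (Müller, 2018; Rethinasamy and Wilde, 2020). Those results concern pairs of distributions and a central operator, and we do not use them. We do borrow four ideas from that field: information as fuel (Bennett, 1982), embedding rational laws in uniform ones (Brandão et al., 2015), reducing loss by taking small steps (Nulton et al., 1985), and integral fluctuation relations (Seifert, 2005). Jiao et al. (2015) characterize mutual information by a different axiom, about the value of side information.

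Our decoy tables are the standard construction behind the functional representation lemma (El Gamal and Kim, 2011). Computing on randomly permuted tables is a familiar cryptographic device (Ishai et al., 2013).

## 3. Problem Setup

All alphabets are finite and logarithms are natural. We write $D$ for relative entropy and $\mathrm{TV}$ for total variation distance.

### 3.1 Sequential Agent Pipeline

Agents $a_1,\dots,a_m$ hold secrets $S=(S_1,\dots,S_m)$ with an arbitrary joint prior $\pi$. A *pipeline of depth $N$* has a fixed schedule $i(1),\dots,i(N)$ and messages
$$O_0=\varnothing,\qquad O_t=A_t(O_{t-1},S_{i(t)}).$$
Each $A_t$ uses fresh randomness. An agent retains nothing between calls except its secret, and public inputs are treated as fixed.

Asif and Amiri analyze $i(t)=t$ with independent secrets. A schedule with repeats is the same as a single pass in which some agents hold copies of one secret.

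The *local leakage* of stage $t$ is $\epsilon_t=I(O_t;S_{i(t)})$. The stage is *perfectly private* if $\epsilon_t=0$.

**Conditional Independence Structure.** Given $S_{i(t)}$, the variables $S\to O_{t-1}\to O_t$ form a Markov chain. Hence
$$I(O_t;S)=\epsilon_t+I(O_t;S\mid S_{i(t)})\le\epsilon_t+I(O_{t-1};S\mid S_{i(t)})\le\epsilon_t+I(O_{t-1};S).\tag{1}$$
In particular $I(O_N;S)\le\sum_t\epsilon_t$, so the weights $2^{N-i}$ are unnecessary. This elementary consequence of the chain rule is our starting point. Our subject is its converses.

**Keyed Pipelines.** A *keyed* pipeline gives $a_1$ a uniform key $J$. It also adds a *coordinator* $a_0$, whose only secret is a uniform key $K$. The variables $S,J,K$ are independent, and the key lengths are part of the design. Keys count as secrets: the leakage of $a_1$ is measured against $(S_1,J)$, and that of $a_0$ against $K$. For $m=1$ this is a loop between two agents with independent secrets.

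### 3.2 Threat Model

As in Asif and Amiri (2026), the adversary sees $O_N$. An auditor knows the law of each pair $(O_t,S_{i(t)})$. We make no claim about an observer of several messages.

### 3.3 Privacy Objective

A *task* is a channel $W$ from $S$ to an answer $Y\in\mathcal Y$. A pipeline *implements* $W$ if $P_{O_N\mid S}=W$. A curator who holds all the secrets and publishes only $Y$ leaks $I(S;Y)$. We ask which tasks can be implemented within given local budgets.

## 4. Theoretical Analysis of Local Privacy Constraints

### 4.1 The Exact Cost of a Task

**Theorem 4.1 (Local Control Is Lossless).** *For every prior and every task $W$,*
$$\inf\Big\{\sum_t\epsilon_t:\ \text{the pipeline implements }W\Big\}=I(S;Y).$$
*No keys or additional agents are needed.*

**Interpretation.** For any real-valued loss and any weight $\beta\ge0$, the theorem gives
$$\inf_{\text{pipelines}}\Big\{\mathbb E\,\mathrm{loss}(S,O_N)+\beta\sum_t\epsilon_t\Big\}=\min_W\Big\{\mathbb E\,\mathrm{loss}(S,Y)+\beta I(S;Y)\Big\}.\tag{2}$$
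The left side is the objective of Asif and Amiri with equal weights, optimized over agents and schedules. The right side is the centralized optimum.

Repeated calls are essential. To test two independent uniform $k$-bit strings for equality in one pass, the first message must determine the first string, at cost $k\log2$. The infimum in Theorem 4.1 is the binary entropy of $2^{-k}$.

**Theorem 4.2 (Reassigning Leakage).** *For every prior, every task and every $0<\eta\le1$, some keyed pipeline of depth*
$$O\big(m\,\eta^{-1}\log^2(2|\mathcal Y|/\eta)\big)$$
*implements $W$ and has the following two properties.*

1. *The first stage belongs to the coordinator, and $\epsilon_1\le I(S;Y)+\eta$.*
2. *Every other stage is perfectly private.*

*Let $\omega=\mathbb E\big(D(W(\cdot|S)\|P_Y)-I(S;Y)\big)_+$. If $\eta<\omega$, every implementation with these properties has depth at least $(\omega-\eta)^2/(2\eta)$.*

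**Interpretation.** The only leakage that the auditor finds concerns a random key, and it occurs before any data is read. The output can still be any chosen function of the data.

### 4.2 Conversion Between Leaks

**Theorem 4.3 (Universal Conversion).** *Suppose the coordinator receives a message $U$, with $(S,U)$ independent of the keys. For any task $W$, the following are equivalent.*

1. *$I(S;Y)\le I(S;U)$.*
2. *For every $\xi>0$, some keyed continuation consisting of perfectly private stages has an output $Y'$ with $\mathrm{TV}(P_{Y'\mid S=s},W(\cdot|s))\le\xi$ for all $s$ in the support of $\pi$.*

**Interpretation.** Suppose $U$ shows a uniform $10^7$-bit record with probability $10^{-6}$ and is otherwise blank. Perfectly private stages can turn it into an almost certain disclosure of any ten other secret bits. They can also turn a faint, noisy release into a rare disclosure of an entire record.

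Call $\mathcal L(X;O)\in[0,\infty]$ a *leakage measure* if it depends only on the joint law up to relabeling and satisfies three conditions:

- It vanishes when $X$ and $O$ are independent.
- $\mathcal L(X;O)\le\mathcal L(X,X';O)$, with equality when $X'$ is independent of $(X,O)$.
- For fixed alphabets and prior, it is lower semicontinuous in the channel.

**Corollary 4.4 (Only Mutual Information Composes).** *Suppose a leakage measure satisfies $\mathcal L(S;O_N)\le\sum_t\mathcal L(S_{i(t)};O_t)$ for all two-agent pipelines with independent secrets. Then $\mathcal L=F(I)$ for a nondecreasing function $F$. If $\mathcal L$ is also finite and additive over independent pairs, it is a constant multiple of mutual information.*

This excludes total variation, $\chi^2$-information and maximal leakage. It does not conflict with composition in differential privacy, which constrains a stage for every incoming message rather than on average.

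### 4.3 Sequential Composition and Advantage Amplification

A probe tries to distinguish true message–secret pairs from shuffled ones. Its best local and global advantages are
$$\delta_t=\mathrm{TV}(P_{O_tS_{i(t)}},P_{O_t}\otimes P_{S_{i(t)}}),\qquad\Delta=\mathrm{TV}(P_{O_NS},P_{O_N}\otimes P_S).$$
Any keys are included among the secrets. Put
$$\bar\delta=\sum_{t=1}^N\delta_t,\qquad\Lambda=\sum_{t=1}^N(N-t+1)\delta_t.$$

**Theorem 4.5 (Amplification Law).**

*(a) Every pipeline, under every prior, satisfies*
$$\Delta\le\bar\delta+\sqrt{\Lambda/2}.$$
*If $O_N$ determines a uniform $k$-bit function of the secrets, then $(1-\bar\delta)\,k\log2\le\Lambda$.*

*(b) Fix any budgets $\delta_1,\dots,\delta_N\in[0,1)$ and a secret $S_1$ with at most $e^{\Lambda/4}$ values. Some two-agent keyed pipeline respects these budgets and, after at most four further perfectly private stages, outputs $S_1$ with certainty.*

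*(c) There is an absolute constant $C_0$ such that, for $0<\delta\le1/2$ and $N\ge C_0\delta^{-1/3}\log(1/\delta)$, the supremum of $\Delta$ over priors and depth-$N$ pipelines with all $\delta_t\le\delta$ is*
$$\Theta\big(\min\{1,N\sqrt\delta\}\big).$$
*Two agents with independent secrets attain this order.*

**Early-Stage Dominance.** In this metric early stages do matter more, with weight proportional to the remaining depth. One stage of advantage $\delta$, followed by $O(k/\delta)$ perfectly private stages, can disclose $k$ bits with certainty.

### 4.4 Design Implications

By (2), the sum of local mutual informations is the right penalty. Its individual terms do not show whose data is exposed. In a keyed pipeline with unequal weights, if the coordinator has the smallest weight, then only that weight affects the optimal value. Agents without sensitive data must therefore be audited too, together with their persistent seeds. An audit based on probe advantage needs $\delta\ll N^{-2}$ to certify a small global advantage.

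## 5. Constructing Leakage-Optimal Pipelines

### 5.1 Decoy Tables

For Theorem 4.1 we design the pipeline backwards. Let the last agent receive a table with one entry for each value of its secret. The correct entry holds the answer, and the others hold decoys. The lookup leaks exactly the amount by which it raises the global leakage. Producing the table is a new task, which we pass to another agent. After enough cycles through the agents, the remaining task barely depends on the secrets.

### 5.2 Registers and Rounds

The keyed constructions share one subroutine. Both keys are uniform on $\mathbb Z_{M_*}$, where $M_*$ is a common multiple of the finitely many moduli used. None of those moduli depends on $M_*$.

A *register* is a pair $R=(B,C)\in\mathcal B\times\mathbb Z_L$ with $(R,S)$ independent of $(J,K)$. It is equipped with a *reference law* $\mu=\mu_B\otimes\mathrm{Unif}(\mathbb Z_L)$, where $\mu_B$ is rational and $P_B\ll\mu_B$. The register is *free* if $\mu_B=P_B$.

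The coordinator *holds* $R$ if it can compute $O=(B,\,C+J\bmod L)$ from its incoming message, its key and fresh coins. In that case it can output $B$ in a perfectly private stage.

**Lemma 5.1 (Round).** *Suppose the coordinator holds $R$ with reference $\mu$. Let $\nu=\nu_B\otimes\mathrm{Unif}(\mathbb Z_{L'})$ be rational, and let $\tau_s$ be channels with $\tau_s\mu=\nu$ for all $s$. After $2m$ stages the coordinator can hold $R'\sim\tau_S(\cdot|R)$. The first stage is the coordinator's and has*
$$\epsilon=D(P_B\|\mu_B),\qquad\delta=\mathrm{TV}(P_B,\mu_B).$$
*The other stages are perfectly private.*

Write $X=((S_1,J),S_2,\dots,S_m)$. The round uses maps $\phi,\psi$ on a set $\mathbb Z_M$ and random permutations $\rho_x$, all specified in Appendix A.2.

> **Algorithm 1: One round**
>
> 1. The coordinator draws $n$ uniformly from $\phi^{-1}(O)$. It sends a uniformly random permutation $\sigma$ of $\mathbb Z_M$ subject to $\sigma(K\bmod M)=n$.
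> 2. For $i=1,\dots,m-1$, agent $a_i$ adds an axis indexed by the values of $X_i$. It places the array it received in slice $X_i$ and fills the other slices with fresh uniform permutations.
> 3. Agent $a_m$ composes the entry at each index $(x_1,\dots,x_{m-1})$ on the left with a fresh sample of $\rho_{(x_1,\dots,x_{m-1},X_m)}$.
> 4. For $i=m-1,\dots,1$, agent $a_i$ forwards only slice $X_i$.
>
> The coordinator receives $\rho_X\circ\sigma$. It evaluates this at its key and applies $\psi$.

The reference for $R'$ may be chosen anew. We will use the true law of $B'$ in place of $\nu_B$. This makes the next round perfectly private, and it is the step that reshapes the leak.

### 5.3 Leakage Batteries

A register is a *battery of charge $c$ and error $\xi$* if there are randomized tests $T_s$ such that, for every $s$ in the support of $\pi$:

- $T_s$ accepts $R$ with probability at least $1-\xi$ given $S=s$;
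- $T_s$ accepts a sample from $\mu$ with probability at most $e^{-c}$.

The next lemma spends a battery on an arbitrary task. The two after it charge one.

**Lemma 5.2 (Spending).** *Let $0<\eta\le1$, $\ell=\log(4|\mathcal Y|/\eta)$ and $0\le\xi\le\eta/(50\ell)$. From a battery of charge at least $I(S;Y)+\eta$ and error $\xi$, $O(\ell^2/\eta)$ rounds produce $B\in\mathcal Y$ with $P_{B\mid S}\ge(1-\xi)W$ entrywise. Every round after the first starts from a free register.*

**Lemma 5.3 (Charging).** *Suppose the coordinator receives $U$ as in Theorem 4.3, and let $0<c<I(S;U)$. For every sufficiently small $\xi>0$, perfectly private stages produce a free battery of charge $c$ and error $\xi$.*

**Lemma 5.4 (Pumping).** *Let $b_1,\dots,b_n\in[0,1)$. There are $n$ rounds, with coordinator advantage at most $b_j$ in round $j$, that produce a free battery of charge $\sum_j(n-j+1)b_j$ and error $0$.*

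## 6. Conclusion and Future Work

Local mutual-information constraints attain the centralized privacy–utility trade-off. They control the amount of information released, but not its subject or its form. Local bounds on attacker advantage degrade with depth, and can fail completely at depth of order $\delta^{-1/2}$.

These are information-theoretic limits. Our messages and keys can be very long, and we do not claim that training would find these pipelines. It remains to understand computationally bounded agents and critics, and to determine the sharp advantage bound below the depth range of Theorem 4.5(c).

## References

- S. Asif and M. Mohammadi Amiri. Information-theoretic privacy control for sequential multi-agent LLM systems. arXiv:2603.05520, 2026.
- J. Bai, G. He, X. Gu, D. Kifer and K. Maeng. Composition for Pufferfish privacy. arXiv:2602.02718, 2026.
- C. H. Bennett. The thermodynamics of computation: a review. *Int. J. Theor. Phys.*, 1982.
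- F. Brandão, M. Horodecki, N. Ng, J. Oppenheim and S. Wehner. The second laws of quantum thermodynamics. *PNAS*, 2015.
- A. Chailloux, I. Kerenidis and M. Laurière. The information cost of quantum memoryless protocols. arXiv:1703.01061, 2017.
- A. El Gamal and Y.-H. Kim. *Network Information Theory*. Cambridge, 2011.
- Y. Ishai, E. Kushilevitz, S. Meldgaard, C. Orlandi and A. Paskin-Cherniavsky. On the power of correlated randomness in secure computation. *TCC*, 2013.
- J. Jiao, T. Courtade, K. Venkat and T. Weissman. Justification of logarithmic loss via the benefit of side information. *IEEE Trans. Inf. Theory*, 2015.
- D. Kifer and A. Machanavajjhala. Pufferfish: a framework for mathematical privacy definitions. *ACM TODS*, 2014.
- E. Kushilevitz. Privacy and communication complexity. *SIAM J. Discrete Math.*, 1992.
- M. P. Müller. Correlating thermal machines and the second law at the nanoscale. *Phys. Rev. X*, 2018.
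- J. Nulton, P. Salamon, B. Andresen and Q. Anmin. Quasistatic processes as step equilibrations. *J. Chem. Phys.*, 1985.
- D. Pandey, S. Duttagupta, X. Zou and A. S. Bhati. Don't judge an agent by its messages. arXiv:2610.25032, 2026.
- S. Rethinasamy and M. M. Wilde. Relative entropy and catalytic relative majorization. arXiv:1912.04254, 2020.
- U. Seifert. Entropy production along a stochastic trajectory and an integral fluctuation theorem. *Phys. Rev. Lett.*, 2005.
- R. Tapwal, A. Kumar and C. Maple. PRISM: generation-time detection and mitigation of secret leakage in multi-agent LLM pipelines. arXiv:2605.10614, 2026.

## A. Appendix

Unless stated otherwise, $s$ ranges over the support of $\pi$. Values of $S_i$, $U$ and $Y$ that have probability zero are discarded.

### A.1 Proof of Theorem 4.1

The lower bound is (1). We construct pipelines that approach it.

**Backward Construction.** Let $Y^{(0)}=Y$. At step $k\ge0$, take $i=1+(k\bmod m)$. Let $Y^{(k+1)}=(T_a)_a$ be a table indexed by the values of $S_i$. Its entry $T_{S_i}$ is $Y^{(k)}$, and every other entry $T_a$ is drawn independently from $P_{Y^{(k)}\mid S_i=a}$.

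Given any value of $S_i$, the table has law $\prod_aP_{Y^{(k)}\mid S_i=a}$, so it is independent of $S_i$. Given $S_i$, it consists of $Y^{(k)}$ and independent noise. With $e_k=I(Y^{(k)};S_i)$, it follows that
$$I(Y^{(k+1)};S)=I(Y^{(k)};S\mid S_i)=I(Y^{(k)};S)-e_k.$$
Thus $\sum_ke_k\le I(S;Y)$, and in particular $e_k\to0$. In the forward direction, $a_i$ turns $Y^{(k+1)}$ into $Y^{(k)}$ by a lookup, with local leakage $e_k$. It remains to generate $Y^{(n)}$ cheaply for large $n$.

**Decorrelation.** Let $Q$ be the law of $Y^{(k)}$. Let $r_s$ and $r_a$ be the densities, relative to $Q$, of its laws given $S=s$ and given $S_i=a$. Define
$$\Gamma_k(s,s')=\mathbb E_Q[(r_s-1)(r_{s'}-1)].$$
The corresponding density of the table given $s$ is $r_s(T_a)/r_a(T_a)$, where $a=s_i$. Different entries are independent under the table's marginal law. Hence
$$\Gamma_{k+1}(s,s')=0\quad\text{if }s_i\ne s_i'.$$
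If $s_i=s_i'=a$, then $\Gamma_{k+1}(s,s')+1=\mathbb E_Q[r_sr_{s'}/r_a]$, with $0/0=0$. Using $\sum_{s:s_i=a}\pi(s)r_s=\pi(a)r_a\le1$ and Pinsker's inequality,
$$\begin{aligned}
\sum_{s_i=s_i'}\pi(s)\pi(s')\,|\Gamma_{k+1}(s,s')-\Gamma_k(s,s')|
&\le\sum_a\pi(a)^2\,\mathbb E_Q\big[r_a|1-r_a|\big]\\
&\le\sum_a\pi(a)\,\mathbb E_Q|1-r_a|\le\sqrt{2e_k}.
\end{aligned}$$

Every off-diagonal entry of $\Gamma$ is set to zero at least once in any $m$ consecutive steps. After the last such step, it changes only through terms counted above. Also, $\sum_{s'}\pi(s')\Gamma_n(s,s')=0$. Therefore
$$\sum_s\pi(s)^2\Gamma_n(s,s)\le\sum_{s\ne s'}\pi(s)\pi(s')|\Gamma_n(s,s')|\le\sum_{k=n-m}^{n-1}\sqrt{2e_k}\longrightarrow0.$$

**Exact Initialization.** Let $P_s$ be the law of $Y^{(n)}$ given $s$, and let $Q$ be its marginal law. Then
$$\gamma_n:=1-\sum_o\min_sP_s(o)\le\sum_s\mathrm{TV}(P_s,Q)\le\sum_s\sqrt{\Gamma_n(s,s)}\longrightarrow0.$$
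Write $P_s=(1-\gamma_n)P^\circ+\gamma_nP_s'$, where $P^\circ$ does not depend on $s$.

Generate $Y^{(n)}$ in one pass as follows. Agent $a_1$ tosses a coin with heads probability $\gamma_n$, and the result is forwarded. On heads, each agent before $a_m$ appends its secret, and $a_m$ outputs a sample of $P_S'$. On tails, nothing is appended, and $a_m$ outputs a sample of $P^\circ$.

The coin is independent of $S$, so $a_i$ leaks at most $\gamma_nH(S_i)$. Following this pass with the $n$ lookups implements $W$ exactly. The total cost is at most $I(S;Y)+\gamma_n\sum_iH(S_i)$. ∎

### A.2 Proof of Lemma 5.1

**Choice of Permutations.** For $x=((s_1,j),s_2,\dots,s_m)$, let $\tau_x$ subtract $j$ from the second coordinate, apply $\tau_s$, and add $j$ to the new second coordinate. If $s$ is outside the support, let it output a sample of $\nu$. Both $\mu$ and $\nu$ are invariant under these shifts, so $\tau_x\mu=\nu$.

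Choose $M$ and maps $\phi,\psi$ that send the uniform law on $\mathbb Z_M$ to $\mu$ and $\nu$. The matrix
$$(n,n')\longmapsto\frac{\tau_x(\psi(n')\mid\phi(n))}{M\,\nu(\psi(n'))}$$
is doubly stochastic. By Birkhoff's theorem it equals $\Pr[\rho_x(n)=n']$ for some random permutation $\rho_x$.

**Correctness.** Algorithm 1 returns $O'=\psi(\rho_X(n))$, which has law $\tau_X(\cdot|O)$. The triple $(X,n,\rho_X)$ is independent of $K$, and hence so is $(X,O')$. Removing the shift by $J$ gives $R'\sim\tau_S(\cdot|R)$, with $(R',S)$ independent of both keys.

**Leakage.** Given $(X,n)$, the key $K$ is uniform, so $\sigma$ is a uniform permutation. Consequently, given $X$, every message in steps 2–4 is an array of independent uniform permutations. Those stages are perfectly private.

Let $p$ be the law of $n$. The law of $(K,\sigma)$ has density $Mp(\sigma(K\bmod M))$ relative to the product of its marginals. So the coordinator's leakage is
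$$D(p\|\mathrm{Unif})=D(P_O\|\mu)=D(P_B\|\mu_B),$$
where the last equality uses $P_O=P_B\otimes\mathrm{Unif}$. The same equalities hold for total variation. ∎

### A.3 Moving the Reference Law

Fix a channel $W$ from $S$ to $Z\in\mathcal Z$, and add a symbol $\bot$. A *profile* $q$ assigns to each $s$ a strictly positive law $q(s,\cdot)$ on $\mathcal Z\cup\{\bot\}$. A register *has profile $q$ with error $\xi$* if there are randomized decoders $d_s$ such that $\hat Z=d_S(R)$ satisfies
$$d_s\mu=q(s,\cdot),\qquad\Pr[\hat Z=z\mid S=s]\ge(1-\xi)W(z|s)\quad(z\in\mathcal Z).\tag{3}$$
It suffices to have $d_s\mu\le q(s,\cdot)$ on $\mathcal Z$. Redirecting part of the output $\bot$ then gives equality and preserves the second condition.

Below, norms and minima range over all $s$ and all symbols, including $\bot$.

**Lemma A.1 (Small Step).** *Let $q,q'$ be profiles, and suppose $g=q'/q-1$ satisfies*
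$$\|g\|_\infty^2<(1-\xi)\,\mathbb Eg(S,Z)+\xi\min g.$$
*Then one round turns a register with profile $q$ and error $\xi$ into a free register with profile $q'$ and error $\xi$.*

*Proof.* By (3), $\|g\|_\infty^2<\mathbb Eg(S,\hat Z)$. Choose a profile $\tilde q$ with $\tilde q<q'$ on $\mathcal Z$, so close to $q'$ that $\tilde g=\tilde q/q-1$ also satisfies $\|\tilde g\|_\infty^2<\mathbb E\tilde g(S,\hat Z)$. Scaling $\tilde g$ by a factor near $1$ preserves both strict inequalities. We may therefore assume that $\theta=(\mathbb E\tilde g(S,\hat Z))^{1/2}$ is rational.

Put $f=\tilde g/\theta$. Then $|f|<1$, $\mathbb Ef(S,\hat Z)=\theta$, and $f$ has mean zero under each $q(s,\cdot)$. So $q^\pm=q(1\pm f)$ are profiles.

Take $L'$ large. For each $s$ and each sign, choose disjoint sets $C^\pm_{s,z}\subset\mathbb Z_{L'}$, for $z\in\mathcal Z$, of sizes $\lceil L'q^\pm(s,z)\rceil$. They fit because $q^\pm(s,\bot)>0$. Define $\tau_s$ as follows:

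- Decode $\hat z$, and draw $B'=\pm$ with probability $(1\pm f(s,\hat z))/2$.
- If $\hat z\ne\bot$, draw $C'$ uniformly from $C^{B'}_{s,\hat z}$.
- If $\hat z=\bot$, draw $C'$ from a filler law, chosen next.

Under $\mu$, the sign $B'$ is fair, and given the sign, $\hat z$ has law $q^\pm(s,\cdot)$. Given the sign, the case $\hat z\ne\bot$ puts mass at most $1/L'$ on each point. Choose the filler law to supply the missing mass. Then $\tau_s\mu$ is uniform for every $s$, and Lemma 5.1 applies.

The true law of $B'$ is $(1\pm\theta)/2$. It is rational, so we use it in the new reference $\mu'$. Decode the new register to $z$ if $C'\in C^{B'}_{s,z}$, and to $\bot$ if there is no such $z$. This recovers $\hat Z$ whenever $\hat Z\ne\bot$, so the error is still at most $\xi$. For $z\in\mathcal Z$ and $L'$ large, the $\mu'$-mass decoded to $z$ is at most
$$\frac{1+\theta}2q^++\frac{1-\theta}2q^-+\frac1{L'}=q(1+\theta f)+\frac1{L'}=\tilde q+\frac1{L'}\le q'.\qquad∎$$

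**Lemma A.2 (Paths).** *Let $(q_u)_{u\in[0,1]}$ be a $C^1$ path of profiles, and let $v_u=\partial_u\log q_u$. Suppose that, for all $u$,*
$$\|v_u\|_\infty\le A,\qquad(1-\xi)\,\mathbb Ev_u(S,Z)+\xi\min v_u\ge\alpha>0.$$
*Then $n=\lceil4A^2/\alpha\rceil$ applications of Lemma A.1 lead from $q_0$ to $q_1$.*

*Proof.* For $u=0,1/n,\dots,1-1/n$, let $h=\log(q_{u+1/n}/q_u)$. Since $\alpha\le A$, we have $|h|\le A/n\le1/4$. So $g=e^h-1$ satisfies $g\ge h$ and $|g|<2A/n$. Integrating the hypothesis gives
$$(1-\xi)\,\mathbb Eg+\xi\min g\ge\alpha/n\ge4A^2/n^2>\|g\|_\infty^2.\qquad∎$$

**An Interpolation.** For $\lambda\in[0,1]$ define
$$w_\lambda(z|s)=(1-\lambda)W(z|s)+\lambda P_Z(z),\qquad G(\lambda)=\mathbb E\log\frac{w_\lambda(Z|S)}{P_Z(Z)}.$$
The function $G$ is concave, with $G(0)=I(S;Z)$ and $G(1)=0$. Moreover,
$$G(0)-G(\lambda)=\mathbb E\,D\big(W(\cdot|S)\,\|\,w_\lambda(\cdot|S)\big)\ge0.$$
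So $G$ is nonincreasing and nonnegative. If $I(S;Z)>0$, then $G'(\lambda)<0$ for $\lambda>0$. The tangent line at $\lambda$ lies above $G$ at $1$, which gives
$$(1-\lambda)|G'(\lambda)|\le G(\lambda).\tag{4}$$

### A.4 Proof of Lemma 5.2

**The Path.** Take $Z=Y$ and $\eta_0=\eta/4$, so that $e^{-\ell}=\eta_0/|\mathcal Y|$ and $\ell>1$. Set
$$\lambda(u)=\frac1{1+e^{\ell(1-2u)}},\qquad c_u=G(\lambda(u))+\eta_0(2-u).$$
Let $q_u=e^{-c_u}w_{\lambda(u)}$ on $\mathcal Y$, with mass $1-e^{-c_u}$ on $\bot$. Then $\mathbb E\log q_u(S,Y)=-\eta_0(2-u)-H(Y)$, so $\mathbb Ev_u=\eta_0$.

**Speed.** We have $\dot\lambda=2\ell\lambda(1-\lambda)$ and $w_\lambda\ge\lambda(1-\lambda)|P_Y-W|$. Hence $|\partial_u\log w_\lambda|\le2\ell$ and $|\dot c_u|\le2\ell+\eta_0$. This gives $|v_u|\le5\ell$ on $\mathcal Y$. On $\bot$, inequality (4) gives
$$|v_u|=\frac{|\dot c_u|}{e^{c_u}-1}\le\frac{2\ell G+\eta_0}{G+\eta_0}\le2\ell.$$
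Since $(1-\xi)\eta_0-5\ell\xi\ge\eta/8$, Lemma A.2 traverses the path in $\lceil800\ell^2/\eta\rceil$ rounds.

**Starting Point.** Decode the battery to a sample of $W(\cdot|s)$ if $T_s$ accepts, and to $\bot$ otherwise. Since $1-\lambda(0)\ge e^{-\eta_0}$, on $\mathcal Y$ we have
$$d_s\mu\le e^{-I(S;Y)-\eta}\,W(\cdot|s)\le e^{-I(S;Y)-3\eta_0}\,W(\cdot|s)\le q_0(s,\cdot).$$
So the battery has profile $q_0$ with error $\xi$.

**End Point.** We have $q_1(s,y)\le e^{-\eta_0}(P_Y(y)+e^{-\ell})$. The right side does not depend on $s$, and it sums to $e^{-\eta_0}(1+\eta_0)<1$. So it is dominated by a rational law $\nu$ on $\mathcal Y$.

In one more round, with $L'=1$, decode and redirect $\bot$ so that $\mu$ is sent to $\nu$. By (3), the resulting $B$ satisfies $P_{B\mid S}\ge(1-\xi)W$. ∎

### A.5 Proof of Lemma 5.3

Take $Z=U$, with $W=P_{U\mid S}$. Choose $\gamma,\kappa\in(0,1)$ such that $\kappa G(\gamma)\ge c$. Set
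$$\lambda(u)=1-(1-\gamma)u,\qquad q_u=(1-\xi/2)\,e^{-\kappa G(\lambda(u))}\,w_{\lambda(u)}\quad\text{on }\mathcal Z,$$
with the remaining mass on $\bot$.

On receiving $U=z$, the coordinator sets $B=z$ with a probability in $[1-\xi,1-\xi/2]$, and sets $B=\bot$ otherwise. Choose these probabilities so that $P_B$ is rational. With $L=1$, this is a free register with profile $q_0$ and error $\xi$.

By concavity of $G$,
$$\mathbb Ev_u\ge(1-\kappa)(1-\gamma)|G'(\gamma)|>0.$$
On $\mathcal Z$, the function $v_u$ is bounded and does not depend on $\xi$. On $\bot$, it is nonnegative, and it is bounded for each fixed $\xi>0$. So Lemma A.2 applies for all small $\xi$, and every register along the way is free.

At the end, the test $\hat Z\ne\bot$ accepts with probability at least $1-\xi$. Its reference probability is at most $e^{-\kappa G(\gamma)}\le e^{-c}$. ∎

### A.6 Proof of Lemma 5.4

Rounds before the first positive budget can be idle, so assume $b_1>0$. Choose rationals $p_j\in[1-e^{-b_j},b_j]$, with $p_1>1-e^{-b_1}$. Put $h_k=\prod_{j\le k}(1-p_j)$. Then
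$$\prod_{k=1}^nh_k<\exp\Big(-\sum_j(n-j+1)b_j\Big).\tag{5}$$
Fix a small positive rational $\gamma<p_1$, and then a much smaller positive rational $\zeta$.

**Invariant.** After round $k$ we will have a free register and disjoint sets $E_k,F_k$ of its values. Their true probabilities will be $h_k$ and $1-h_k$. Their reference masses will satisfy
$$e_k\le\min\Big\{h_k,\ \frac{h_ke_{k-1}}{1-\gamma}\Big\},\qquad f_k\le\frac{f_{k-1}+\zeta}{\gamma}.\tag{6}$$
Start from a one-point register, with $E_0$ that point and $F_0$ empty.

**Round $k$.** The coordinator appends to $B$ an independent symbol $H\in\{0,1,*\}$. Its true law is $(1-p_k,\,p_k,\,0)$, and its reference law is $(1-p_k,\,\zeta p_k,\,(1-\zeta)p_k)$. By Lemma 5.1, the coordinator's advantage in this round is at most $p_k\le b_k$.

The sets
$$E=E_{k-1}\times\{0\},\qquad F=(F_{k-1}\times\{0\})\cup\{H=1\}$$
have true probabilities $h_k$ and $1-h_k$. Their reference masses are rational. For small $\zeta$ these masses satisfy
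$$e=e_{k-1}(1-p_k)\le h_k<1-\gamma,\qquad f\le f_{k-1}+\zeta<\gamma.$$

Let $\nu=\mathrm{Bernoulli}(\gamma)\otimes\mathrm{Unif}(\mathbb Z_{L'})$. For a suitable $L'$, choose $E_k\subset\{B'=0\}$ and $F_k\subset\{B'=1\}$ with $\nu$-masses $e$ and $f$. Send $E$ to the uniform law on $E_k$, and send $F$ to the uniform law on $F_k$. Send all other values to $\nu$ conditioned on the complement of $E_k\cup F_k$. This channel maps the reference law to $\nu$.

The true law of $B'$ is $(h_k,1-h_k)$. Using it as the new reference gives $e_k=h_ke/(1-\gamma)$ and $f_k=(1-h_k)f/\gamma$. This proves (6).

**Conclusion.** The final register lies in $E_n\cup F_n$ with certainty. That set has reference mass at most $(1-\gamma)^{-n}\prod_kh_k+n\gamma^{-n}\zeta$. By (5), choosing $\gamma$ and then $\zeta$ small enough gives the stated charge. ∎

### A.7 Proof of Theorem 4.2

**Construction.** Choose $c\in[I(S;Y)+\eta/2,\ I(S;Y)+\eta]$ with $e^{-c}$ rational. Start from the constant register $B=1$, with $L=1$ and reference $\mathrm{Bernoulli}(e^{-c})$. This is a battery of charge $c$ and error $0$, and $D(P_B\|\mu_B)=c$. Apply Lemma 5.2 with $\eta/2$ in place of $\eta$, and let the coordinator output the result. Lemma 5.1 gives the leakages and the depth.

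**Depth Lower Bound.** Let $\bar S=(S,J,K)$, and define
$$\imath_t=\log\frac{P(O_t\mid\bar S)}{P(O_t)}\quad(t\le N),\qquad\imath_{N+1}=\log\frac{W(O_N|S)}{P_Y(O_N)},\qquad x_t=\imath_t-\imath_{t-1}.$$
For $2\le t\le N$, let $a$ range over the sender's secret. Summing out the other secrets gives
$$\mathbb Ee^{x_t}\le\sum_{a,o',o}P(a)\,P_{O_{t-1}}(o')\,A_t(o|o',a)\,\frac{P_{O_t}(o|a)}{P_{O_t}(o)}\le1,$$
because the last ratio equals $1$ at a perfectly private stage. Also $\mathbb Ee^{x_{N+1}}=\mathbb E[W(O_N|S)/P(O_N|\bar S)]\le1$.

The inequality $e^x\ge1+x+x_+^2/2$ now yields
$$\sum_{t=2}^{N+1}\mathbb E(x_t)_+^2\le-2\sum_{t=2}^{N+1}\mathbb Ex_t=2\big(\epsilon_1-I(S;Y)\big)\le2\eta.$$
By Cauchy–Schwarz, $\mathbb E(\imath_{N+1}-\imath_1)_+\le\sqrt{2N\eta}$.

The variable $\imath_1$ is independent of $S$ and has mean $\epsilon_1$. Jensen's inequality given $S$ therefore yields
$$\sqrt{2N\eta}\ge\mathbb E\big(D(W(\cdot|S)\|P_Y)-\epsilon_1\big)_+\ge\omega-\eta.\qquad∎$$

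### A.8 Proofs of Theorem 4.3 and Corollary 4.4

**Necessity.** Apply (1) with the keys included among the secrets. It gives $I(S;Y')\le I(S,J,K;U)=I(S;U)$. Let $\xi\to0$ and use continuity.

**Sufficiency.** If $I(S;Y)=0$, the coordinator samples $Y$ directly. Otherwise replace $W$ by $(1-\xi/2)W+(\xi/2)P_Y$, taking $\xi\le1$. By convexity, the new mutual information is strictly below $I(S;U)$. Choose $c$ strictly between these two values.

Lemma 5.3 supplies a free battery of charge $c$. Take its error to be at most $\xi/2$ and small enough for Lemma 5.2. That lemma then produces the required output using only perfectly private stages. ∎

**Uniqueness.** Suppose $I(X';Y)\le I(X;U)$. Let $m=1$ and $S_1=(X,X')$, with $X'$ independent of $(X,U)$. Agent $a_1$ first sends $U$, and this stage costs $\mathcal L(X,X',J;U)=\mathcal L(X;U)$.

Continue as in Theorem 4.3, with task $P_{Y\mid X'}$. All later stages cost zero, so
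$$\mathcal L(X';Y')\le\mathcal L(X,X',J,K;Y')\le\mathcal L(X;U).$$
Letting $\xi\to0$, lower semicontinuity gives $\mathcal L(X';Y)\le\mathcal L(X;U)$. Thus $\mathcal L=F(I)$ with $F$ nondecreasing on $[0,\infty)$.

Additivity of $\mathcal L$ gives $F(a+b)=F(a)+F(b)$. A finite monotone solution of this equation is linear. ∎

### A.9 Proof of Theorem 4.5

**Part (a): Discarding Runs.** For the analysis only, keep a run at stage $t$ with probability
$$\min\{1,\ P_{O_t}(o)/P_{O_t}(o|a)\},$$
where $o$ is the message and $a$ is the sender's secret. Let $\tilde P_t(o,s)$ be the probability that $O_t=o$, that $S=s$, and that the run has been kept through stage $t$.

Stage $t$ discards mass at most $\delta_t$. Hence the total discarded mass $\kappa_t$ and the marginals of $\tilde P_t$ satisfy
$$\kappa_t\le\sum_{j\le t}\delta_j,\qquad\tilde P_t(o,a)\le P_{O_t}(o)\,\pi(a).\tag{7}$$

**Part (a): A Potential.** For a nonnegative vector $v$ of total mass $|v|$, put $\Psi(v\|p)=|v|\,D(v/|v|\,\|\,p)$, with $\Psi(0\|p)=0$. As a function of $v$, this is nonnegative, homogeneous and subadditive. Define
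$$\Phi_t=\sum_o\Psi(\tilde P_t(o,\cdot)\,\|\,\pi).$$
With $i=i(t)$, the chain rule splits $\Phi_t$ into two nonnegative terms:
$$\Phi_t=\sum_{o,a}\tilde P_t(o,a)\log\frac{\tilde P_t(o,a)}{\tilde P_t(o)\pi(a)}+\sum_{o,a}\Psi\big(\tilde P_t(o,\cdot)\mathbf 1_{s_i=a}\,\big\|\,\pi(\cdot|a)\big).$$

By (7) and $\log x\le x-1$, the first term is at most
$$\sum_o\tilde P_t(o)\log\frac{P_{O_t}(o)}{\tilde P_t(o)}\le\kappa_t.$$
For fixed $a$, stage $t$ and its discard rule act on the message by a substochastic kernel that does not otherwise depend on $s$. So the second term is at most the same expression for $\tilde P_{t-1}$, which is at most $\Phi_{t-1}$.

Thus $\Phi_t\le\Phi_{t-1}+\kappa_t$. Since $\Phi_0=0$, we obtain $\Phi_N\le\sum_t\kappa_t\le\Lambda$.

**Part (a): Conclusion.** The triangle inequality and Pinsker's inequality give
$$\Delta\le\kappa_N+\tfrac12\sum_{o,s}\big|\tilde P_N(o,s)-\tilde P_N(o)\pi(s)\big|\le\bar\delta+\sqrt{\Lambda/2}.$$
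If $O_N$ determines a uniform $k$-bit function of the secrets, each $\tilde P_N(o,\cdot)$ is supported on a set of prior mass $2^{-k}$. Then $\Phi_N\ge(1-\kappa_N)k\log2\ge(1-\bar\delta)k\log2$.

**Part (b).** Either the odd or the even stages contribute at least $\Lambda/2$ to $\Lambda$. Give those stages $t_1<\dots<t_n$ to the coordinator, and give the others to $a_1$. If $t_1=2$, the first message is blank. Since $N-t_j+1\le2(n-j+1)$, Lemma 5.4 produces by stage $N+1$ a free battery with error $0$ and charge
$$\sum_j(n-j+1)\,\delta_{t_j}\ge\Lambda/4.$$

In one more round, set $B'=s_1$ when the battery test accepts. Under the reference law this has probability at most $e^{-\Lambda/4}$. The rejected mass can therefore be distributed to make $B'$ uniform on the values of $S_1$, so Lemma 5.1 applies. In the actual run the test always accepts, and the coordinator outputs $B'=S_1$ by stage $N+4$.

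**Part (c).** Part (a) gives $\Delta\le\min\{1,2N\sqrt\delta\}$.

For the lower bound, use the budget $\delta$ in the first $N'=\lfloor\min\{N/2,\delta^{-1/2}\}\rfloor$ stages. Then $\Lambda'=\delta N'(N'+1)/2$ lies in $[\delta,1]$ and has order $\min\{1,N^2\delta\}$. As in part (b), we obtain a free battery of charge $\Lambda'/4$ and error $0$.

Let $S_1$ be a fair bit. Let the bit $Y$ agree with $S_1$ with probability $(1+\theta)/2$, where $\theta^2=\Lambda'/8$. Then $I(S_1;Y)\le\theta^2$. Lemma 5.2 with $\eta=\Lambda'/8$ implements this task, using a number of further perfectly private stages that is
$$O\Big(\frac{\log^2(2/\Lambda')}{\Lambda'}\Big)=O\Big(1+\frac{\log^2(1/\delta)}{N^2\delta}\Big).$$
For large $C_0$, the total depth is at most $N$. The coordinator repeats its output to fill any remaining stages. Finally,
$$\Delta\ge\theta/2=\sqrt{\Lambda'/32}=\Omega\big(\min\{1,N\sqrt\delta\}\big).\qquad∎$$
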